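\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\bt{\mathbf{t}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\var{\operatorname{var}}

\begin{document}

\title{Three Observations per Curve Suffice for Robust Functional Principal Component Analysis of Non-Gaussian Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal components of sparsely observed curves are usually extracted from the covariance function, which is unreliable or undefined under heavy tails. Its known robust substitutes need a symmetric model, need a growing number of observations per curve, or change the components. We show that for independent scores, three noisy observations per curve are enough and two are not. We introduce an anchored covariance function, which depends only on three-point distributions and has the principal components as eigenfunctions, with no moment or symmetry condition on the scores or the errors. With $N$ subjects, components of smoothness $\beta$ and a fraction $\varepsilon$ of outlying subjects, our estimator attains the Gaussian minimax rate $N^{-\beta/(2\beta+1)}+\varepsilon$ up to logarithms. This holds for finite or rapidly decaying expansions, under a weak condition that admits Cauchy and skewed infinite-mean scores. With two observations per curve the components are not identifiable, even if all moments below any given order $\alpha<2$ exist.
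\end{abstract}

\section{Introduction}

Functional principal component analysis describes a random curve by a few modes of variation, and many other functional methods start from it. See \citet{ramsay} for a general account.

In longitudinal studies a curve is seen only at a few irregular times, and with error. \citet{yao} pooled pairs of observations across subjects to estimate the covariance function, so that two observations per curve are enough. \citet{hall} showed that the eigenfunctions can then be estimated at the optimal one-dimensional smoothing rate. Uniform rates were given by \citet{li}, and diverging indices were treated by \citet{zhou}. Recently \citet{yan} obtained sharp minimax rates from sparse to dense designs for sub-Gaussian curves and errors. All of this theory needs at least four moments, and one outlying subject can destroy the estimators.

Robust methods were first developed for fully observed curves \citep{locantore,gervini08,bali}. For sparse data, \citet{gervini09} fitted a multivariate $t$ model and \citet{boente} relied on elliptical symmetry. \citet{shao} defined a robust covariance through a loss function and studied its eigenfunctions, which are in general a different target. \citet{zhong} asked for a method that keeps the original components, allows both heavy tails and skewness, and works for longitudinal data. They proposed the Kendall's $\tau$ function
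\[
K(s,t)=E\big[\{X(s)-\wt X(s)\}\{X(t)-\wt X(t)\}/\|X-\wt X\|^2\big],
\]
where $\wt X$ is an independent copy of $X$; see also \citet{wang}. Their proof that $K$ has the right eigenfunctions uses independence of the scores, but no symmetry. However, the norm in $K$ involves whole curves. Their error bound accordingly contains the reciprocal of the number of observations per curve, and does not tend to zero when that number is bounded. As far as we know, it has remained open whether the components can be recovered robustly in this case, or are even identified without second moments.

We answer this question for independent scores. One of three observations serves as an \emph{anchor}. Averaging the log characteristic function over the frequency attached to the anchor smooths the contribution of each score separately. We can then differentiate in the other two frequencies, although no moments exist. Differencing log characteristic functions goes back to the Darmois--Skitovich theorem \citep{kagan}. Their Hessians are used in independent component analysis \citep{yeredor,goyal} and in factor models \citep{bonhomme}, under moment conditions. \citet{anderson} removed the moment conditions for orthogonal mixtures by a Gaussian reweighting, which again needs the norm of the whole vector. Our use of pairwise differences follows \citet{zhong}.

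There are three contributions. First, we construct the anchored covariance function and prove that three observations identify the components. Second, we give an explicit example in which two observations do not. Third, we construct an estimator whose rate matches, up to logarithms, a lower bound that already holds for Gaussian data. Thus one extra observation per curve removes almost all of the asymptotic cost of heavy tails, skewness and arbitrary measurement error.

\section{Methodology}

\subsection{Anchored Functional Principal Component Analysis}

Let $\mathcal T=[0,1]$ and
\begin{equation}\label{KL}
X(t)=\mu(t)+\sum_k\xi_k\phi_k(t),\qquad t\in\mathcal T .
\end{equation}
The components $\phi_k$, finite or infinite in number, are continuous and orthonormal in $L^2(\mathcal T)$. The scores $\xi_k$ are independent and nondegenerate. The series converges almost surely at each $t$, and $X$ is continuous in probability. If $\sum_kE\xi_k^2<\infty$, the covariance function is $\Sigma(s,t)=\sum_k\lambda_k\phi_k(s)\phi_k(t)$ with $\lambda_k=\var(\xi_k)$. For square-integrable paths the $\phi_k$ are eigenfunctions of $K$ with or without moments, because changing the sign of one score of $X-\wt X$ preserves its law. Our target is therefore that of \citet{zhong}.

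For independent copies $X_i$ of $X$ we observe the times $t_{ij}$ and
\begin{equation}\label{model}
Y_{ij}=X_i(t_{ij})+e_{ij},\qquad i=1,\ldots,N,\quad j=1,\ldots,m.
\end{equation}
The times are i.i.d.\ with a positive density $g$, and the errors are i.i.d.\ with an arbitrary unknown law. Curves, times and errors are independent. Unless stated otherwise $m=3$; from a longer record one draws three visits in random order. Fix $\tau\in(0,1]$ such that
\begin{equation}\label{tau}
\sup_tE\min\{1,\tau|X(t)+e_{11}|\}\le1/200 .
\end{equation}
By tightness every small $\tau$ qualifies, so (\ref{tau}) only sets the unit of measurement.

Let $\chi_k$ be the characteristic function of $\xi_k$ and put $\ell_k=-\log|\chi_k|$, an even nonnegative function. Define $\ell_e$ likewise for the errors. Let $\chi(\theta;\bt)$ be the characteristic function of the three responses of a subject with times $\bt=(r,s,t)$, and write $\phi_k(\bt)=(\phi_k(r),\phi_k(s),\phi_k(t))^\top$. For $\theta\in[-\tau,\tau]^3$, (\ref{tau}) gives $|1-\chi|\le0.03$, and independence gives
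\begin{equation}\label{L}
L(\theta;\bt):=-\log|\chi(\theta;\bt)|=\sum_k\ell_k\{\theta^\top\phi_k(\bt)\}+\sum_{j=1}^3\ell_e(\theta_j)\le1 .
\end{equation}

A \emph{weight} is an even smooth function $w$, supported in $[-\tau,\tau]$, with $\|w^{(n)}\|_\infty\le C_w^{n+1}(n!)^2$ for some $C_w$ and all $n\ge0$. Examples are the bump $w^*(u)=\exp\{-\tau^2/(\tau^2-u^2)\}1_{|u|<\tau}$ and
\begin{equation}\label{womega}
w_\omega(u)=\omega\cos(\omega u)\,w^*(u),\qquad\omega\in\mathbb R.
\end{equation}
For a function $F$ on $[-\tau,\tau]^3$ put
\[
Q_a[F]=\frac12\int w(u)\{F(u,a,a)-F(u,a,-a)\}\,du .
\]
The \emph{anchored covariance function} with anchor $r$ is
\begin{equation}\label{H}
H_{r,w}(s,t)=\lim_{a\to0}a^{-2}Q_a[L(\cdot\,;r,s,t)].
\end{equation}
The modulus in (\ref{L}) removes $\mu$, and the difference in $Q_a$ removes the errors. We identify kernels with their integral operators, and obtain the components from the eigenequations $H_{r,w}\phi_k=c_k\phi_k$, which are justified in Section \ref{prop}.

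\subsection{Estimation}\label{est}

Let $\beta\ge1$ be the smoothness of the components, and let $\Lambda$ be a tuning parameter with $\log N\le\Lambda\le N^{1/20}$. Put $J=\lceil\log N\rceil$ and $\eta=\Lambda^{-5}$. Let $B$ and then $D$ be the largest powers of two with
\[
B^3\le N/\log^2N,\qquad D^{2\beta+1}\le B^3 .
\]
Set $A=\lfloor B\eta\rfloor$ and $I_b=[(b-1)/B,b/B)$. A \emph{cell} is a set $\cC_{qbb'}=(r+I_q)\times I_b\times I_{b'}$ with $q\le A$ and $b,b'\le B$.

For a cell $\cC$, let $Y_{(1)},\ldots,Y_{(2J)}\in\mathbb R^3$ be the responses of the first $2J$ subjects whose time triples lie in $\cC$. Define
\begin{equation}\label{Lhat}
\wh L_\cC(\theta)=\frac12\sum_{n=1}^J\frac1n\prod_{l=1}^n\Big[1-\cos\big\{\theta^\top(Y_{(2l-1)}-Y_{(2l)})\big\}\Big].
\end{equation}
The limit in (\ref{H}) is replaced by the Richardson extrapolation
\[
\cD F=\sum_{j=1}^J\frac{\pi_j}{(j\eta)^2}\,Q_{j\eta}[F],\qquad
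\pi_j=\prod_{1\le l\le J,\ l\ne j}\frac{l^2}{l^2-j^2}.
\]
The raw anchored covariance is
\[
\wt H(s,t)=\frac1A\sum_{q=1}^A\cD\wh L_{\cC_{qbb'}},\qquad(s,t)\in I_b\times I_{b'} .
\]
Let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree less than $\beta$ on $D$ equal intervals. The estimator is
\[
\wh H_{r,w}=\tfrac12\,\Pi(\wt H+\wt H^\top)\Pi ,
\]
and its eigenfunctions estimate the $\phi_k$. If some cell has fewer than $2J$ subjects, we set $\wh H_{r,w}=0$.

\begin{remark}
Under heavy tails $\chi(\theta;\bt)$ is not smooth in $\bt$, however smooth the $\phi_k$ are. Smoothness appears only after taking the logarithm and integrating over $u$. The cells must therefore be very small, and the logarithm of an empirical characteristic function would be too biased. The series (\ref{Lhat}) estimates the logarithm within a cell with bias at most $1/N$, from only $2J$ subjects.
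\end{remark}

\section{Theory}

\subsection{Properties of the anchored covariance function}\label{prop}

Call the anchor $r$ \emph{admissible} if $\sum_kv_k(r)<\infty$, where
\[
v_k(r)=E\min\{\xi_k^2,\phi_k(r)^{-2}\}.
\]
Every anchor is admissible when $\sum_kE\xi_k^2<\infty$. In a finite expansion with arbitrary scores, every point at which no $\phi_k$ vanishes is admissible. For $|u|\le\tau$ define
\[
f_{k,r}(u)=\frac{\ell_k\{u\phi_k(r)\}}{\phi_k(r)^2},\qquad c_k(r,w)=\int w''(u)f_{k,r}(u)\,du .
\]
If $\phi_k(r)=0$, admissibility makes $\lambda_k$ finite, and we put $f_{k,r}(u)=\lambda_ku^2/2$.

\begin{theorem}\label{diag}
If $r$ is admissible, then $\sum_k|c_k(r,w)|<\infty$, the limit (\ref{H}) exists for almost every $(s,t)$, and
\[
H_{r,w}(s,t)=\sum_kc_k(r,w)\,\phi_k(s)\phi_k(t).
\]
If $\sum_kE\xi_k^2<\infty$ and $\int w=1$, the anchored covariance with weight $w(\cdot/x)/x$ tends to $\Sigma$ in trace norm as $x\downarrow0$.
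\end{theorem}

So for a concentrated weight, finitely many distinct leading variances keep their order. To describe what is identified in general, write $\simeq$ for equality in some neighbourhood of $0$. Call components $k$ and $l$ \emph{twins} if $\ell_k\simeq\ell_l$ and, in addition, either both scores are Gaussian or $|\phi_k|\equiv|\phi_l|$. Twins have equal variances. In a scale family $\xi_k=\sigma_kZ_k$ with i.i.d.\ $Z_k$ they have equal scales. Having no twin is thus weaker than the usual requirement of a simple eigenvalue.

\begin{theorem}\label{ident}
Suppose that two models of the form (\ref{KL})--(\ref{model}), the second marked by primes, give the same law to the data when $m=3$. Suppose that almost every anchor is admissible in both. If component $k$ has no twin in the first model, then $\phi_k=\pm\phi_l'$ and $\ell_k\simeq\ell_l'$ for some $l$.
\end{theorem}

The number three cannot be lowered. Let $d(\phi,\phi')=\min_\pm\|\phi\pm\phi'\|$.

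\begin{theorem}\label{two}
Let $0<\alpha<2$. There are two processes (\ref{KL}) with five infinitely differentiable components each, and with the following properties.
\begin{itemize}
\item[(a)] In both, $\xi_k=\sigma_kZ_k$ with i.i.d.\ symmetric $\alpha$-stable $Z_k$ and $\sigma_1>\sigma_2=\cdots=\sigma_5$. There are no twins, and each component has finitely many zeros.
\item[(b)] All their two-point distributions agree, but $d(\phi_1,\phi_l')>1$ for every $l$.
\end{itemize}
Hence for $m=2$ and any $N$, every estimator of the leading component has expected error at least $1/2$ under one of the two processes.
\end{theorem}

To recover $\phi_k$ from one operator $\sum_lc_l\phi_l\otimes\phi_l$ we need $k$ to be \emph{simple}, meaning that $c_k\ne0$ and $c_k\ne c_l$ for all $l\ne k$. A random choice of anchors and weights achieves this.

\begin{theorem}\label{simple}
Suppose that almost every anchor is admissible and that component $k$ has no twin. Let $(r_j,\omega_j)$, $j\ge1$, be i.i.d.\ uniform on $[0,1]^2$.
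\begin{itemize}
\item[(a)] Almost surely, $k$ is simple for $\sum_{j\le p}H_{r_j,w_{\omega_j}}$ for all large $p$.
\item[(b)] If all components are analytic on $\mathcal T$, then $p=1$ suffices, and only Gaussian scores of equal variance give twins.
\item[(c)] If, in addition, $\ell_k$ is not a polynomial of degree at most two on any interval $(0,x)$, then for almost every $r$ there is a weight $w$ vanishing near $0$ such that $k$ is simple for $H_{r,w}$.
\end{itemize}
\end{theorem}

\subsection{Consistency and optimality}

Let $\|\cdot\|_\beta$ be the H\"older norm of order $\beta$, chosen to dominate the supremum norm and the Lipschitz constant. For operators, $\|\cdot\|$ is the operator norm. The following assumptions are used.

\begin{assumption}\label{design}
The density $g$ is Lipschitz and bounded away from zero, and $\mu$ is Lipschitz.
\end{assumption}
\begin{assumption}\label{smooth}
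The anchor lies in $[0,1)$, and there are finite numbers $M_k\ge\max\{k,\|\phi_k\|_\beta,1/|\phi_k(r)|\}$.
\end{assumption}
\begin{assumption}\label{scores}
One of the following holds for all $k$.
\begin{itemize}
\item[(i)] For a fixed $\gamma\in(0,2]$, every interval $I$ of length one and every $x\in(0,1]$,
\[
\int_I\sup_{|y|\le x}|\chi_k(v+y)-\chi_k(v)|^2dv\le M_kx^\gamma .
\]
\item[(ii)] The weight vanishes near $0$, and $|\chi_k'(v)|\le M_k(1+1/|v|)$ for $v\ne0$. In this case put $\gamma=2$.
\end{itemize}
\end{assumption}
\begin{assumption}\label{decay}
The series $\sum_kM_k^2E\min(1,|\xi_k|)$ converges. Its sum over $\{k:M_k>\Lambda\}$ is denoted by $T(\Lambda)$.
\end{assumption}
\begin{assumption}\label{outlier}
The subjects are i.i.d. Given its times, a subject follows (\ref{model}) with probability $1-\varepsilon$, where $\varepsilon\le1/200$. Otherwise its responses have an arbitrary law, which may depend on the times.
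\end{assumption}

Assumptions \ref{design} and \ref{smooth} are smoothness conditions, together with the requirement that no component vanishes at the anchor. Assumption \ref{decay} is void for finite expansions. In Assumption \ref{outlier}, $\varepsilon$ may be zero or depend on $N$, and it need not be known. Nothing is assumed about the error law. Section \ref{examples} shows that Assumption \ref{scores} holds for scores with a moment of any positive order, and for unimodal scores with any tails.

\begin{theorem}\label{rate}
Under Assumptions \ref{design}--\ref{outlier} there are nonrandom operators $H_N=\sum_kc_{k,N}\phi_k\otimes\phi_k$ such that, for all large $N$, $\|H_N-H_{r,w}\|\le C\{\Lambda^{-1}+T(\Lambda)\}$ and
\begin{equation}\label{main}
E\|\wh H_{r,w}-H_N\|\le C\Lambda^{20}\big\{N^{-\beta/(2\beta+1)}+N^{-\gamma/3}+\varepsilon+T(\Lambda)\big\}.
\end{equation}
Here $C$ depends only on $\beta$, $g$, $C_w$, the Lipschitz constant of $\mu$ and, under (ii), the distance from $0$ to the support of $w$.
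\end{theorem}

Since $H_N$ has exactly the right eigenfunctions, its slow convergence to $H_{r,w}$ does not enter the next bound.

\begin{theorem}\label{eig}
Let $H$ be a finite sum of anchored covariances, each satisfying Assumptions \ref{design}--\ref{outlier} with the same $M_k$ and $\gamma$, and let $\wh H$ be the sum of their estimators. Let $k$ be simple for $H$. Let $\wh\phi_k$ be the unit eigenfunction of $\wh H$ whose eigenvalue has the same sign and rank as that of $\phi_k$ in $H$, or any unit function if there is none. Then for large $N$, $E\,d(\wh\phi_k,\phi_k)$ is at most a constant times the right side of (\ref{main}).

In particular, suppose that for some $\kappa\ge1$
\begin{equation}\label{fast}
M_l=O(l^\kappa),\qquad E\min(1,|\xi_l|)=O\{\exp(-l^{1/\kappa})\},
\end{equation}
and that $\gamma\ge3\beta/(2\beta+1)$. Then the choice $\Lambda=(\log N)^{2\kappa^2}$ gives
\begin{equation}\label{opt}
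E\,d(\wh\phi_k,\phi_k)\le C(\log N)^{40\kappa^2}\big\{N^{-\beta/(2\beta+1)}+\varepsilon\big\}.
\end{equation}
\end{theorem}

The bound is uniform over models that share the constants in the assumptions and in (\ref{fast}), and a lower bound on the eigenvalue gap. The next result shows that it is minimax up to the logarithm. It is of a standard kind \citep{hall,chen}, and is included for completeness.

\begin{theorem}\label{lower}
Fix $m$. Let $X=\xi_1\phi_1$ with standard normal score and errors, uniform times, and $\|\phi_1-1\|_\beta\le1/2$. There is $c>0$ such that, for large $N$, every estimator satisfies
\[
\sup E\,d(\wh\phi_1,\phi_1)\ge c\,\{N^{-\beta/(2\beta+1)}+\varepsilon\},
\]
where the supremum is over $\phi_1$ and the outlier law.
\end{theorem}

\begin{remark}
Under infinite variance the order of the $c_k$ depends on the anchor. The components can instead be ranked by $\lambda_k(w)=\int w''\ell_k$, which does not. It tends to $\lambda_k$ as $w$ concentrates with $\int w=1$, if $\lambda_k<\infty$. For $\alpha$-stable scores it is a positive multiple of $\sigma_k^\alpha$, if $w$ decreases on $(0,\infty)$.

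To estimate it, assume (\ref{opt}) with $\varepsilon=0$ and Assumption \ref{scores}(i). Let $w$ have support inside $(-\tau\rho,\tau\rho)$, where $\rho=|\phi_k(r)|$. From half of the sample compute $\wh\phi_k$ and the modulus $\wh\rho$ of its average over $[r,r+1/\log N]$. By (\ref{opt}), $\wh\rho\to\rho$ in probability. From the other half compute $\wh H_{r,\wh w}$ with $\wh w(u)=\wh\rho\,w(\wh\rho u)$. Theorem \ref{rate} gives $\langle\wh\phi_k,\wh H_{r,\wh w}\wh\phi_k\rangle=c_k(r,\wh w)+o_p(1)$, and a change of variable gives $c_k(r,\wh w)=\lambda_k(w)+o_p(1)$.
\end{remark}

\section{Examples}\label{examples}

We first check Assumption \ref{scores} for a score $\xi$.
\begin{itemize}
\item Case 1: $E|\xi|^\alpha<\infty$ with $0<\alpha\le1$. Since $|e^{\mathrm iy\xi}-1|\le2|y\xi|^\alpha$, (i) holds with $\gamma=2\alpha$.
\item Case 2: $\xi$ is unimodal with mode $x_0$. By Khintchine's representation \citep[Section V.9]{feller}, $\xi-x_0$ has the law of $UW$, with $U$ uniform on $[0,1]$ and independent of $W$. Its characteristic function $\chi_0$ therefore satisfies $v\chi_0'(v)=Ee^{\mathrm ivW}-\chi_0(v)$. So the bound in (ii) holds, whatever the tails.
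\item Case 3: $\xi$ is unimodal and $E|\xi|^\alpha<\infty$ with $0\le\alpha<1/2$. Then $E|W|^\alpha<\infty$, so $|1-\chi_0(v)|\le C|v|^\alpha$ and $|\chi_0'(v)|\le C|v|^{\alpha-1}$. Splitting the integral at $|v|=2x$ gives (i) with $\gamma=1+2\alpha$.
\end{itemize}
The constants are uniform over $\sigma\xi$ for bounded $\sigma$. The condition on $\gamma$ in Theorem \ref{eig} therefore holds for every $\beta$ if the scores have a moment of order $3/4$, or are unimodal with a moment of order $1/4$. For $\beta=2$ these orders drop to $3/5$ and $1/10$.

A finite expansion with analytic components and independent scores of distinct finite variances thus satisfies (\ref{opt}) for almost every $(r,\omega)$. For finite analytic expansions with unimodal scores, Case 2 gives (\ref{opt}) with no tail condition at all, for every component covered by Theorem \ref{simple}(c). The processes of Theorem \ref{two} with $\alpha>1/4$ cannot be told apart when $m=2$, yet satisfy (\ref{opt}) when $m=3$, by Theorem \ref{simple}(a).

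For an infinite expansion, take $\phi_k(t)=\sqrt2\cos(k\pi t)$ and $\xi_k=e^{-k}Z_k$, with i.i.d.\ $Z_k$ and $E|Z_1|^{3/4}<\infty$. The $Z_k$ may be Cauchy, or skewed with infinite mean. The function $\sum_kk^{-2}|\phi_k|^{-1/2}$ is integrable, so $1/|\phi_k(r)|=O(k^4)$ for almost every $r$. Hence (\ref{fast}) holds, and for almost every $(r,\omega)$ each component is estimated at the rate (\ref{opt}).

\section{Conclusion and Discussion}

For independent scores, three is the smallest number of observations per curve that permits principal component analysis without second moments. Several questions remain. First, (\ref{opt}) needs rapid decay. If only $T(\Lambda)=O(\Lambda^{-\nu})$ with $\nu>20$, and $\varepsilon=0$, optimizing (\ref{main}) multiplies the exponent of $N$ by $1-20/\nu$. We do not know whether this loss, the logarithms or the term $N^{-\gamma/3}$ are necessary. Second, our tuning parameters were chosen to keep the proof short and are meaningful only asymptotically. We report no numerical experiments, and a practical version would need data-driven tuning. Third, the method rests on independence of the scores. It complements the methods for heavy-tailed elliptical processes, whose scores are dependent, and one method for both classes would be useful.

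\appendix
\section{Supplementary Material}

Constants $C$ may change from line to line. We have $1-|\chi_k(v)|^2=E[1-\cos\{v(\xi_k-\wt\xi_k)\}]$ for an independent copy $\wt\xi_k$. Hence
\begin{gather}
\ell_k(v)\le C\,E\min(1,v^2\xi_k^2)\quad\text{whenever }\ell_k(v)\le1,\label{b1}\\
\ell_k(v)/v^2\to\var(\xi_k)/2\in(0,\infty]\quad\text{as }v\to0.\label{b2}
\end{gather}
The limit follows from dominated convergence if the variance is finite, and from Fatou's lemma otherwise.

\subsection{Proof of Theorem \ref{diag}}

\begin{proof}[Proof of Theorem \ref{diag}]
Write $v_k=v_k(r)$, $\rho=\phi_k(r)$ and $z_k^\pm=\phi_k(s)\pm\phi_k(t)$. By (\ref{b1}), $|c_k|\le Cv_k$. Define the even function
\[
G_k(z)=\int w(u)\,\ell_k(z+u\rho)\,du .
\]
We use it only at $z=az_k^\pm$ with $|a|<\tau$, where $\ell_k(z+u\rho)\le1$ by (\ref{L}). The error terms cancel in $Q_a$, so
\begin{equation}\label{QG}
Q_a[L]=\frac12\sum_k\{G_k(az_k^+)-G_k(az_k^-)\}.
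\end{equation}
If $\rho\ne0$, the substitution $v=z+u\rho$ moves $z$ into the weight. Thus $G_k$ is smooth, with
\begin{equation}\label{Gn}
G_k^{(n)}(z)=(-\rho)^{-n}\int w^{(n)}(u)\,\ell_k(z+u\rho)\,du .
\end{equation}
In particular $\{G_k(z)-G_k(0)\}/z^2\to c_k/2$ as $z\to0$. If $\rho=0$, the same limit follows from (\ref{b2}) and $\int u^2w''=2\int w$.

We claim that $|G_k(z)-G_k(0)|\le Cv_kz^2$. For $0<|z|\le|\rho|$, (\ref{Gn}) and (\ref{b1}) give $|G_k''|\le Cv_k$, and $G_k'(0)=0$. For $|z|>|\rho|$, (\ref{b1}) gives
\[
|G_k(z)|+|G_k(0)|\le Cz^2E\min(\xi_k^2,z^{-2})\le Cv_kz^2 .
\]
Since $\sum_kv_k\phi_k^2$ is integrable, $\sum_kv_k(z_k^\pm)^2<\infty$ for almost every $(s,t)$. At such points dominated convergence in (\ref{QG}) yields
\[
a^{-2}Q_a[L]\to\frac14\sum_kc_k\{(z_k^+)^2-(z_k^-)^2\}=\sum_kc_k\phi_k(s)\phi_k(t).
\]

For the weight $w(\cdot/x)/x$, the $k$th eigenvalue is $\int w''(u)f_{k,r}(xu)x^{-2}du$. It is bounded by $CE\xi_k^2$ and tends to $\lambda_k$, by (\ref{b1}) and (\ref{b2}). Dominated convergence gives the last claim.
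\end{proof}

\subsection{Proofs of Theorems \ref{ident}--\ref{simple}}

\begin{lemma}\label{twin}
Let $(\ell,\phi,f_r)$ and $(\ell',\phi',f_r')$ belong to two components, possibly of different models, that are not twins. Then $f_r\simeq f_r'$ fails on a set of $r$ of positive measure. Among the $r$ with $\phi(r)\phi'(r)\ne0$, it holds for at most one value of $\rho=|\phi'(r)/\phi(r)|$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{twin}]
If $\ell\simeq\lambda v^2/2$, the symmetrized score has Gaussian moments and so is Gaussian. By Cram\'er's theorem the score itself is Gaussian.

Suppose that one of the two scores is Gaussian. If $f_r\simeq f_r'$ at a point where the other component does not vanish, the other score is Gaussian with the same variance. This is excluded, so both claims hold.

Suppose that neither is Gaussian, and that $f_r\simeq f_r'$. Then $\phi(r)$ and $\phi'(r)$ are both zero or both nonzero, and in the latter case $\ell'(\rho v)\simeq\rho^2\ell(v)$. Two different values of $\rho$ would give $\ell'(cv)\simeq c^2\ell'(v)$ for some $c\in(0,1)$. Then $\ell'(v)/v^2=\ell'(c^nv)/(c^nv)^2$ for small $v$ and all $n$, and (\ref{b2}) makes $\ell'$ quadratic near $0$, a contradiction. So only one value occurs. If $f_r\simeq f_r'$ almost everywhere, we get $|\phi'|\equiv\rho|\phi|$. The normalization forces $\rho=1$, and the components would be twins.
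\end{proof}

\begin{lemma}\label{fourier}
Let $f$ be even and continuous on $[-\tau,\tau]$, and define $w_\omega$ by (\ref{womega}) from any weight $w^*\ge0$. Then $\omega\mapsto\int w_\omega''f$ is entire and vanishes at $0$. If it vanishes identically, then $f''=0$ on $\{w^*>0\}$ in the sense of distributions. If moreover $\{w^*>0\}=(-\tau,\tau)$ and $f(0)=0$, then $f\equiv0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{fourier}]
Extend $f$ evenly and continuously to $\mathbb R$. The function in question is $\omega$ times the Fourier transform of the even, compactly supported distribution $w^*f''$. The Fourier transform is injective, and an even affine function is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
Choose $\tau$ to suit both models. Their functions $\chi(\theta;\bt)$ agree for almost every $\bt$, hence everywhere by continuity. So their anchored covariances agree for almost every $r$ and every $w$.

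If $\langle\phi_k,\phi_l'\rangle\ne0$, then Theorem \ref{diag} gives $c_k(r,w)=c_l'(r,w)$ for all these $r$ and $w$. By Lemma \ref{fourier}, $f_{k,r}=f_{l,r}'$ for almost every $r$, and by Lemma \ref{twin} the two components are twins. Further, $f_{k,r}\not\equiv0$ by (\ref{b2}), so $c_k(r,w)\ne0$ for some $w$. Thus $\phi_k$ is in the range of $H_{r,w}$, which lies in the closed span of the $\phi_l'$.

It follows that each component of either model lies in the closed span of its twins in the other. In particular $k$ has a twin $l$ in the second model. Being twins is an equivalence relation, so the only twin of $l$ in the first model is $k$. Hence $\phi_l'=\pm\phi_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Define $x^{(1)},\ldots,x^{(18)}\in\mathbb R^5$ as follows. The first six equal $(1,1,1,1,1)$. The other twelve have first coordinate $1$, followed by the twelve arrangements of $(-1,-1,2,-2)$. These four numbers have sum $-2$ and sum of squares $10$. So for distinct $k,l\ge2$, summing over the eighteen vectors,
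\[
\sum x_1^2=18,\qquad\sum x_k^2=6+30=36,\qquad\sum x_1x_k=6-6=0,\qquad\sum x_kx_l=6+(4-10)=0 .
\]
Let $\psi_j$ be smooth, of unit norm, positive on $((j-1)/18,j/18)$ and zero elsewhere. The functions $F_k=\sum_jx_k^{(j)}\psi_j$ are orthogonal. With $Ee^{\mathrm ivZ_k}=\exp(-|v|^\alpha)$, put
\[
X=2^{1/\alpha}Z_1F_1+\sum_{k=2}^5Z_kF_k,\qquad X'=SX,
\]
where $S=-1$ on $[0,1/3]$ and $S=1$ elsewhere. The components are $\phi_k=F_k/\|F_k\|$ and $\phi_k'=S\phi_k$. They are smooth and vanish only at the points $j/18$. The scales are $\sigma_1=6\cdot2^{1/\alpha-1/2}$ and $\sigma_2=\cdots=\sigma_5=6$. The functions $|\phi_k|$ are distinct, so (a) holds.

If $s$ and $t$ are on the same side of $1/3$, the two-point laws agree by symmetry of $X$. If $s\le1/3<t$, then $(X(s),X(t))$ is a coordinatewise rescaling of a pair whose characteristic function at $(y,z)$ is
\[
\exp\{-2|y+z|^\alpha-2|y-z|^\alpha-|y+2z|^\alpha-|y-2z|^\alpha\}.
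\]
This is even in $y$, so the laws agree again. Finally, $\langle\phi_1,\phi_1'\rangle=1/3$ and $\langle\phi_1,\phi_l'\rangle=-\sqrt2/3$ for $l\ge2$. Both have modulus below $1/2$, which gives (b). The risk bound follows from the triangle inequality for $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{simple}]
(a) Almost surely all $r_j$ are admissible. Some weight has $c_k(r_1,w)\ne0$, while $c_l(r_1,w)\to0$. So only finitely many $l\ne k$ have $f_{l,r_1}=f_{k,r_1}$. By Lemma \ref{twin}, almost surely each of these has $f_{l,r_j}\ne f_{k,r_j}$ for some $j$. Hence for large $p$ and every $l\ne k$, Lemma \ref{fourier} shows that
\[
\sum_{j\le p}\{c_k(r_j,w_{\omega_j})-c_l(r_j,w_{\omega_j})\}
\]
is a nonzero analytic function of $(\omega_1,\ldots,\omega_p)$; to see this, set all but one $\omega_j$ to zero. The same holds for $\sum_{j\le p}c_k(r_j,w_{\omega_j})$. These countably many functions are almost surely all nonzero.

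(b) Each $\phi_l$ has finitely many zeros. For $l\ne k$, the ratio $|\phi_l/\phi_k|$ takes each value finitely often, since otherwise the two functions would be proportional. This gives the claim about twins. By Lemma \ref{twin}, $f_{l,r}=f_{k,r}$ for only finitely many $r$, so the argument in (a) applies with $p=1$.

(c) Discard the zeros of all components. Fix $l\ne k$, and suppose that $f_{k,r}''=f_{l,r}''$ on $(0,\tau)$ for uncountably many $r$. Then on some common interval $(0,x)$ we have $\ell_l''(\rho v)=\ell_k''(v)$, as distributions in $v$, for uncountably many $\rho$. One of these values is a limit of others. Differentiating in $\rho$ there gives $v\ell_l'''(\rho v)=0$. So $\ell_k'''=0$ on $(0,x)$, which is excluded.

Hence for almost every $r$, the distribution $f_{k,r}''$ on $(0,\tau)$ is nonzero and differs from every other $f_{l,r}''$. Choose $x>0$ so that it is nonzero on $(x,\tau)$. As in (a), only finitely many $f_{l,r}''$ equal it there, and after decreasing $x$ none does. Apply Lemma \ref{fourier} with a weight $w^*$ that is positive exactly on $x<|u|<\tau$, and choose $\omega$ outside a countable set.
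\end{proof}

\subsection{Proofs of Theorems \ref{rate}--\ref{lower}}

Throughout, $N$ is large and $\delta=1/B$. Let $\cK=\{k:M_k\le\Lambda\}$, so that $|\cK|\le\Lambda$. For $k\in\cK$ and $r'\in[r,r+\eta]$,
\begin{equation}\label{away}
|\phi_k(r')|\ge\Lambda^{-1}-\Lambda\eta\ge1/(2\Lambda).
\end{equation}
Let $\chi^\circ$ and $L^\circ=-\log|\chi^\circ|$ refer to the uncontaminated model with only the components in $\cK$. For $\theta\in[-\tau,\tau]^3$,
\begin{equation}\label{tail}
|\chi-\chi^\circ|\le\sum_{k\notin\cK}E\min(2,3M_k|\xi_k|)\le3T(\Lambda).
\end{equation}
Since $T(\Lambda)\to0$, we have $|1-\chi^\circ|\le1/2$. Also $|\pi_j|=2(J!)^2/\{(J-j)!(J+j)!\}\le2$, which gives
\begin{equation}\label{Dbound}
|\cD F|\le\Lambda^{10}\sum_{j\le J}\sum_\pm j^{-2}\int|w(u)|\,|F(u,j\eta,\pm j\eta)|\,du .
\end{equation}

\begin{lemma}\label{rich}
Uniformly over $r'\in[r,r+\eta]$ and $s,t\in\mathcal T$,
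\[
\Big|\cD L^\circ(\cdot\,;r',s,t)-\sum_{k\in\cK}c_k(r',w)\phi_k(s)\phi_k(t)\Big|\le1/N .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{rich}]
The function $a\mapsto Q_a[L^\circ]$ is given by (\ref{QG}), with anchor $r'$ and the sum restricted to $\cK$. It is smooth and even, and vanishes at $0$. We have $|z_k^\pm|\le2\Lambda$, and the terms $\ell_k$ sum to at most one by (\ref{L}). So (\ref{Gn}) and (\ref{away}) give
\[
|\partial_a^nQ_a[L^\circ]|\le2(4\Lambda^2)^nC_w^{n+1}(n!)^2,\qquad|a|<\tau .
\]
Apply Taylor's theorem with $n=2J+2\le C\Lambda$, for $0<a\le J\eta\le2\Lambda^{-4}$. It expresses $a^{-2}Q_a[L^\circ]$ as a polynomial in $a^2$ of degree less than $J$, whose constant term is the sum in the statement, plus a remainder of modulus at most
\[
a^{2J}(C\Lambda^3)^{2J+2}\le C\Lambda^6(C/\Lambda)^{2J}\le C\Lambda^6N^{-2}.
\]
The $\pi_j$ are the Lagrange weights for evaluation at $0$ from the nodes $(j\eta)^2$, so they return the constant term exactly. The remainders contribute at most $CJ\Lambda^6N^{-2}\le1/N$.
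\end{proof}

\begin{lemma}\label{jensen}
Let $V$ be a random point of a cell, and put $F(\theta)=-\log|E\chi^\circ(\theta;V)|-EL^\circ(\theta;V)$. Then $|\cD F|\le C\Lambda^{18}\delta^\gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{jensen}]
On the disc $|z-1|\le1/2$, the second derivative of $\log z$ is bounded by $4$. Expand it about $E\chi^\circ(\theta;V)$. The linear term has mean zero. So for any fixed $\bt_0$ in the cell,
\[
|F(\theta)|\le2E|\chi^\circ(\theta;V)-E\chi^\circ(\theta;V)|^2\le2E|\chi^\circ(\theta;V)-\chi^\circ(\theta;\bt_0)|^2 .
\]
Now $\chi^\circ$ is a product of factors of modulus at most one. The error factors do not depend on the times, and the factor of $\mu$ varies by at most $C\delta$ over the cell. Let $o_k(\theta)$ be the supremum over $\bt$ in the cell of $|\chi_k\{\theta^\top\phi_k(\bt)\}-\chi_k\{\theta^\top\phi_k(\bt_0)\}|$. By the Cauchy--Schwarz inequality,
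\[
|F(\theta)|\le C\delta^2+C\Lambda\sum_{k\in\cK}o_k(\theta)^2 .
\]
Take $\theta=(u,j\eta,\pm j\eta)$. The argument of $\chi_k$ varies by at most $3\Lambda\delta\le1$ over the cell.

Under Assumption \ref{scores}(i), substitute $v=\theta^\top\phi_k(\bt_0)$. This is affine in $u$, with slope $\rho$ satisfying $|\rho|\ge1/(2\Lambda)$. Its range is covered by at most $2|\rho|+1$ unit intervals, so
\[
\int|w|\,o_k^2\,du\le C|\rho|^{-1}(2|\rho|+1)\Lambda(3\Lambda\delta)^\gamma\le C\Lambda^4\delta^\gamma .
\]
Under (ii), let $|u|\ge x_0>0$ on the support of $w$. Throughout the cell, $|\theta^\top\phi_k(\bt)|\ge x_0/(2\Lambda)-2J\eta\Lambda\ge x_0/(4\Lambda)$. Thus $|\chi_k'|\le C\Lambda^2$ on the relevant interval, and $o_k\le C\Lambda^3\delta$.

In both cases $\int|w||F|\,du\le C\Lambda^8\delta^\gamma$, and (\ref{Dbound}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
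Put $T=T(\Lambda)$ and $\Delta=B^{-3\beta/(2\beta+1)}$. The definitions of $B$ and $D$, together with $\beta\ge1$, give
\begin{equation}\label{sizes}
D^{-\beta}+D\delta^2+(D\delta^3)^{1/2}\le C\Delta,\qquad
\Delta\le C\Lambda N^{-\beta/(2\beta+1)},\qquad\delta^\gamma\le C\Lambda^2N^{-\gamma/3}.
\end{equation}

\noindent\textbf{(1)} The operator $H_N$

For $k\in\cK$, take the $g$-weighted mean of $c_k(\cdot,w)$ over $r+I_q$, and let $c_{k,N}$ be the average of these means over $q\le A$. Put $c_{k,N}=0$ for $k\notin\cK$. By (\ref{L}) and (\ref{away}),
\begin{equation}\label{trace}
\sum_k|c_{k,N}|\le C\Lambda^2 .
\end{equation}
For $k\in\cK$ and $\rho=|\phi_k(r')|$ we have $c_k(r',w)=\rho^{-3}\int w''(v/\rho)\ell_k(v)\,dv$. Its derivative in $\rho$ is $-\rho^{-3}\int\{3w''(u)+uw'''(u)\}\ell_k(u\rho)\,du$, which is bounded by $C\Lambda^3$. As $\rho$ varies by at most $\Lambda^{-4}$ on $[r,r+\eta]$, we get $|c_{k,N}-c_k(r,w)|\le C/\Lambda$.

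Next, $v_k(r)\le M_k^2E\min(1,|\xi_k|)$. So $r$ is admissible, and $|c_k(r,w)|\le CT$ for $k\notin\cK$. This proves the first claim.

\medskip\noindent\textbf{(2)} The raw estimates

There are at most $N$ cells. Each count is binomial with mean at least $(\min g)^3\log^2N$. By Chernoff's bound, all cells contain $2J$ subjects except on an event of probability at most $1/N$. By (\ref{trace}), that event contributes at most $C\Lambda^2/N$ to (\ref{main}).

From now on we condition on the cell memberships of all subjects, outside that event. The subjects remain independent. The time triple of a subject in $\cC$ is distributed as a vector $V$ with independent coordinates, each having density proportional to $g$ on its side of $\cC$.

Let $\bar\chi$ be the characteristic function of the responses of such a subject, outliers included. Then $|1-\bar\chi|\le0.03+2\varepsilon\le0.04$. The brackets in (\ref{Lhat}) are i.i.d.\ in $[0,2]$ with mean $x=1-|\bar\chi(\theta)|^2\le0.08$. Their fourth moment is at most $8x\le0.64$. Minkowski's inequality and the series $-\log|\bar\chi|=\frac12\sum_nx^n/n$ give
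\begin{equation}\label{raw}
\{E\wh L_\cC(\theta)^4\}^{1/4}\le C,\qquad\big|E\wh L_\cC(\theta)+\log|\bar\chi(\theta)|\big|\le0.08^J\le1/N .
\end{equation}

\noindent\textbf{(3)} Bias

By (\ref{tail}), $|\bar\chi(\theta)-E\chi^\circ(\theta;V)|\le2\varepsilon+3T$. Both numbers lie in the disc $|z-1|\le1/2$, so their log moduli differ by at most $4\varepsilon+6T$. Combine this with (\ref{raw}), (\ref{Dbound}) and Lemmas \ref{rich} and \ref{jensen}. Since the coordinates of $V$ are independent, we obtain, uniformly in $(s,t)$,
\begin{equation}\label{bias}
E\wt H(s,t)=\sum_{k\in\cK}c_{k,N}\bar\phi_k(s)\bar\phi_k(t)+O\big\{\Lambda^{10}(\varepsilon+T+N^{-1})+\Lambda^{18}\delta^\gamma\big\}.
\end{equation}
Here $\bar\phi_k$ equals the $g$-weighted mean of $\phi_k$ on each $I_b$.

Let $P$ be the orthogonal projection onto functions that are constant on each $I_b$. On each $I_b$, the difference $\bar\phi_k-P\phi_k$ is the covariance of $\phi_k$ and $g$ under the uniform law, divided by the mean of $g$. It is therefore $O(\Lambda\delta^2)$. Since $D$ divides $B$, each $I_b$ lies in one of the $D$ coarse intervals. Poincar\'e's inequality on the $I_b$, and the equivalence of norms on polynomials of fixed degree, give
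\[
\|\Pi(I-P)\|=\|(I-P)\Pi\|\le CD\delta .
\]
Also $\|(I-P)\phi_k\|\le\Lambda\delta$, and $\|(I-\Pi)\phi_k\|\le C\Lambda D^{-\beta}$ by Taylor's theorem. As $I-P$ is idempotent,
\[
\|\Pi\bar\phi_k-\phi_k\|\le C\Lambda(\delta^2+D\delta^2+D^{-\beta})\le C\Lambda\Delta .
\]
With $\|\bar\phi_k\|\le\Lambda$, (\ref{trace}) and (\ref{bias}), this gives
\begin{equation}\label{bias2}
\|\Pi(E\wt H)\Pi-H_N\|\le C\{\Lambda^4\Delta+\Lambda^{10}(\varepsilon+T+N^{-1})+\Lambda^{18}\delta^\gamma\}.
\end{equation}

\noindent\textbf{(4)} Stochastic error

The range of $\Pi$ has an orthonormal basis of rescaled Legendre polynomials $\psi_{h,n}$, where $h\le D$ labels the coarse interval and $n<\beta$ is the degree. They are bounded by $CD^{1/2}$. Fix $n,n'$ and consider the $D\times D$ matrix
\[
W_{hh'}=\langle\psi_{h,n},(\wt H-E\wt H)\psi_{h',n'}\rangle .
\]
Its entries involve disjoint sets of cells, so they are independent and centred. By (\ref{Dbound}) and (\ref{raw}), each $\cD\wh L_\cC$ has $L^4$ norm at most $C\Lambda^{10}$. Thus $W_{hh'}$ is a sum of $A(B/D)^2$ independent centred terms, each of $L^4$ norm at most $C\Lambda^{10}D\delta^2/A$. Expanding the fourth power gives $(EW_{hh'}^4)^{1/4}\le C\Lambda^{10}\delta A^{-1/2}$.

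\citet{latala} proved that a matrix with independent centred entries satisfies, with a universal constant,
\[
E\|W\|\le C\Big\{\max_h\Big(\sum_{h'}EW_{hh'}^2\Big)^{1/2}+\max_{h'}\Big(\sum_hEW_{hh'}^2\Big)^{1/2}+\Big(\sum_{h,h'}EW_{hh'}^4\Big)^{1/4}\Big\}.
\]
Sum over the finitely many pairs $(n,n')$, and use $A\ge B\Lambda^{-5}/2$. This yields
\begin{equation}\label{stoch}
E\|\Pi(\wt H-E\wt H)\Pi\|\le C\Lambda^{10}\delta(D/A)^{1/2}\le C\Lambda^{13}\Delta .
\end{equation}
Symmetrization does not increase the distance to the self-adjoint operator $H_N$. Hence (\ref{sizes}), (\ref{bias2}) and (\ref{stoch}) give (\ref{main}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{eig}]
Let $c_l$ be the eigenvalues of $H$. Since $k$ is simple and $c_l\to0$, the gap $\Gamma=\min\{|c_k|,\inf_{l\ne k}|c_k-c_l|\}$ is positive. Let $H_N$ be the sum of the operators from Theorem \ref{rate}. For large $N$, $\|H_N-H\|\le\Gamma/4$. Then $\phi_k$ is an eigenfunction of $H_N$ whose eigenvalue has unchanged sign and rank, and gap at least $\Gamma/2$.

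If $\|\wh H-H_N\|\le\Gamma/8$, Weyl's inequality and the Davis--Kahan theorem give $d(\wh\phi_k,\phi_k)\le C\|\wh H-H_N\|/\Gamma$. Otherwise this bound is trivial, as $d\le\sqrt2$. Taking expectations proves the first claim.

Under (\ref{fast}), $M_l>(\log N)^{2\kappa^2}$ implies $l^{1/\kappa}\ge c\log^2N$ for some $c>0$. So $T(\Lambda)\le1/N$ for large $N$, and (\ref{opt}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Given the times, the responses are $N(0,I+vv^\top)$, where $v\in\mathbb R^m$ lists the values of $\phi_1$. These vectors are bounded, so the Kullback--Leibler divergence between two such laws is at most $C|v-v'|^2$. Between whole samples it is at most $CN\|\phi_1-\phi_1'\|^2$. All functions in the class are positive, so $d$ is the $L^2$ distance on it.

Fix a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|=1$. Let $n=\lceil N^{1/(2\beta+1)}\rceil$, and let $a>0$ be a small constant. For $\iota\in\{-1,1\}^n$ the functions
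\[
(1+a^2n^{-2\beta})^{-1/2}\Big\{1+an^{-\beta}\sum_{j=1}^n\iota_j\psi(nt-j+1)\Big\}
\]
belong to the class. By the Varshamov--Gilbert bound, at least $2^{n/8}$ of them are $can^{-\beta}$ apart, and their divergences are at most $Ca^2n$. Fano's inequality gives the term $N^{-\beta/(2\beta+1)}$; see \citet[Lemma 2.9 and Theorem 2.5]{tsybakov}.

Next compare $\phi_1=1$ with $\phi_1'=(1+a\varepsilon\psi)/(1+a^2\varepsilon^2)^{1/2}$. By Pinsker's inequality, the two conditional densities $p$ and $p'$ are within $\varepsilon$ in total variation, for all times. So $(1-\varepsilon)\max(p,p')$ has mass at most one, and its normalization is an $\varepsilon$-contamination of both $p$ and $p'$. The two hypotheses can thus produce the same data, while $d(\phi_1,\phi_1')\ge c\varepsilon$.
\end{proof}

\end{document}
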